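# Convergence Rates of Risk Aggregation in Catastrophe Insurance: A Gap and a Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk aggregation algorithm of Digas, Ermoliev and Kryazhimskii finds the least premium at which a group of insurers survives every admissible catastrophe. We determine which power rates of convergence it can have on regular problems. A problem with a positive optimal premium is regular for almost every choice of capitals. On a regular problem, the error of every infinite run is either of exact order $k^{-1/2}$ or $O(1/k)$. On one fixed regular problem, every order $k^{-\alpha}$ with $\alpha\ge1$ occurs for a suitable initial coverage. The possible exponents therefore form exactly the set $\{1/2\}\cup[1,\infty)$. We also bound the best case. With one cell, equal transaction costs, at least three companies and a unique smallest capital, the premium error is at least $\exp(-C\sqrt k)$ unless it becomes exactly zero. This bound is attained, up to the value of $C$.

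## 1 Introduction

In Digas, et al. (1998), the constraint aggregation technique of Ermoliev, et al. (1997) was adapted to a nonconvex problem of insuring a region against catastrophes. A step of their algorithm raises the premium until one aggregate risk can be eliminated, and shifts the coverages as in the method of Frank and Wolfe (1956). Convergence was proved, but no rate was given.

Much is known about such shifts when the objective is fixed. Canon and Cullum (1968) and Wolfe (1970) showed that zigzagging towards a face of a polytope keeps the objective error above $k^{-1-\eta}$ infinitely often, for every $\eta>0$. Our analogue of that error is the squared residual. We use their observation that the weight outside the optimal face decays only as fast as the step sizes allow. Epelman and Freund (2000) proved geometric convergence of von Neumann's algorithm for interior targets; see also Peña, et al. (2016). Halbey, et al. (2026) obtained slow runs on a ball from specially chosen initial points. The closest method with a moving parameter is that of Harchaoui, et al. (2015), who raise the parameter between stages and prove upper complexity bounds.

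In this paper we study individual runs on a fixed problem while the premium moves. Every increase of the premium disturbs the balance of the risks, and the shifts must restore it before the next increase. We show that this interaction creates a continuum of rates. It also destroys geometric convergence on problems where the shifts alone would have it. On regular problems, however, it creates no exponent between $1/2$ and $1$.

Section 2 recalls the problem and defines regularity. Section 3 states the algorithm and the results. Section 4 analyzes the examples. In section 5 we prove the gap between the rates for a class of bilinear problems containing the regular insurance problems.

## 2 Insurance optimization problem

There are $N$ cells with property values $D_i>0$, and $M\ge2$ companies with capitals $K_j>0$ and transaction costs $c_{ij}>0$. The set $\mathcal X$ of *distribution matrices* consists of all $X=(x_{ij})$ with $x_{ij}\ge0$ and $\sum_jx_{ij}=1$. A scenario $I\in\mathcal I$ is a set of damaged cells. At premium $p$, the *risk* of company $j$ is

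$$r_j^I(p,X)=\sum_{i\in I}D_ix_{ij}+\sum_{i=1}^N(c_{ij}-p)x_{ij}-K_j .$$

Writing $h(p,X)$ for the vector of all risks, we have the problem

$$\text{minimize }p,\qquad h(p,X)\le0,\quad p\ge0,\quad X\in\mathcal X. \tag{2.1}$$

Let $p_*$ be the optimal premium and $\mathcal X_*$ the set of optimal matrices. We assume throughout that $p_*>0$.

The *optimal face* $F$ consists of the distribution matrices that vanish in every position where all optimal matrices vanish. The cone of *multipliers* is

$$\Lambda=\{\mu\ge0:\ \langle\mu,h(p_*,X)\rangle\ge0\text{ for all }X\in\mathcal X\}.$$

We call the problem *regular* if the following two conditions hold.

- **(R1)** For every 0–1 matrix $U\in\mathcal X$, some company $j$ has $r_j^I(p_*,U)\ne0$ for all $I\in\mathcal I$.
- **(R2)** The optimal matrix is unique, or $p_*$ is differentiable as a function of $K=(K_1,\dots,K_M)$ at the given capitals.

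**Remark 2.1** With the other data fixed, regularity fails only on a null set of vectors $K$. Suppose (R1) fails. Then under some $U$ companies 1 and 2 both have a zero risk, so they hold $n_1,n_2\ge1$ cells and
$$(B_1-K_1)/n_1=p_*=(B_2-K_2)/n_2 .$$
Here $B_1,B_2$ lie in a finite set independent of $K$. This confines $K$ to finitely many hyperplanes. As for (R2), the function $p_*(K)$ is semialgebraic and hence differentiable almost everywhere.

Norms are Euclidean, and $v_+$ is the componentwise positive part of $v$. The letters $c,C$ without indices denote positive constants that may change from line to line. They may depend on the problem and the run, but not on the step number. We write $A\asymp B$ if $cB\le A\le CB$.

## 3 Solution algorithm and its rates

We consider the algorithm of Proposition 3.2 in Digas, et al. (1998), in exact arithmetic. It starts from $p^1=0$ and any $X^1\in\mathcal X$. At step $k$ it forms the weights $\lambda^k=h(p^k,X^k)_+$ and stops if $\lambda^k=0$. Otherwise it computes

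$$p^{k+1}=\min\{p\ge p^k:\ \min_{U\in\mathcal X}\langle\lambda^k,h(p,U)\rangle\le0\}, \tag{3.1}$$

$$U^k,\ \text{a vertex of }\mathcal X\text{ minimizing }\langle\lambda^k,h(p^{k+1},U)\rangle, \tag{3.2}$$

$$X^{k+1}=X^k+\tau_k(U^k-X^k),\qquad \tau_k\in\arg\min_{0\le\tau\le1}\big|h(\tilde p^k,X^k+\tau(U^k-X^k))_+\big|^2. \tag{3.3}$$

That paper states the line search with $\tilde p^k=p^k$ and uses $\tilde p^k=p^{k+1}$ in its proof. Our results hold for both choices and for any resolution of ties.

An optimal pair satisfies every aggregate inequality, so $p^k\le p_*$. Define the *error*

$$\epsilon_k=p_*-p^k+\operatorname{dist}(X^k,\mathcal X_*).$$

Theorem 5.1 below gives the gap between the rates.

**Proposition 3.1** *Every infinite run on a regular problem is of one of two types.*

*(a) $X^k\in F$ for all large $k$. Then $\epsilon_k=O(1/k)$, and $X^k$ converges to a single optimal matrix.*

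*(b) $X^k\notin F$ for all large $k$. Then $\epsilon_k\asymp\operatorname{dist}(X^k,\mathcal X_*)\asymp k^{-1/2}$ for all large $k$. If, in addition, $\Lambda$ is a ray and $p^k<p_*$ for all $k$, then $\limsup\sqrt k\,(p_*-p^k)>0$.*

To see what can happen within type (a), consider the *one-cell problem*

$$N=1,\qquad \mathcal I=\{\{1\}\},\qquad \sum_jK_j=1,\qquad D_1+c_{1j}=1+p_*\quad(j=1,\dots,M). \tag{3.4}$$

Here the risks sum to $p_*-p$. So the optimal premium is indeed $p_*$, and the only optimal distribution is $K$. The problem is regular, since a company holding nothing has a negative risk.

**Proposition 3.2** *Let $M=3$, $K=(1/5,2/5,2/5)$ and $q=14/11$. There are absolute constants $\ell_0\in\mathbb N$ and $c_0>0$ such that the following holds in (3.4) for every sufficiently small $p_*>0$. Let integers $\ell_1,\ell_2,\ldots\ge\ell_0$ satisfy*

$$q^{\ell_i}\le c_0S_i,\qquad\text{where } S_i=\frac1{p_*}+\sum_{1\le t<i}q^{\ell_t}. \tag{3.5}$$

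*Then there is an initial distribution for which the premium increases exactly at the steps $n_1=1$, $n_{i+1}=n_i+\ell_i$, and*

$$\epsilon_k\asymp p_*-p^k\asymp 1/S_i\qquad(n_i\le k\le n_{i+1}).$$

**Corollary 3.1** *A regular problem having a run with $\epsilon_k\asymp k^{-\alpha}$ exists if and only if $\alpha=1/2$ or $\alpha\ge1$. All the exponents $\alpha\ge1$ occur on one fixed problem. On that problem, $\log(1/\epsilon_k)\asymp k^\sigma$ also occurs for every $\sigma\in(0,1/2]$.*

On that problem, the value $\sigma=1/2$ can be exceeded only by hitting the optimal premium exactly.

**Proposition 3.3** *In (3.4), let $M\ge3$ and $K_1<K_j$ for all $j\ne1$. Every run with $p^k<p_*$ for all $k$ satisfies*

$$p_*-p^k\ge\exp(-C\sqrt k).$$

**Remark 3.1** Section 3 of Digas, et al. (1998) asserts that the premium increases whenever some risk is positive, and suggests stopping when it does not increase. Proposition 3.2 shows that this test is invalid: the premium can stay constant below $p_*$ for arbitrarily long periods. Their convergence theorem is not affected.

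**Remark 3.2** The initial distributions in Proposition 3.2 are specially chosen. Propositions 3.1 and 3.3 hold for every start, but we do not determine which rate is typical for (3.4).

## 4 Examples

We first rewrite the algorithm for the problem (3.4), where a distribution is a vector $x$. Put

$$\gamma=\frac{p_*-p}{1+p_*-p},\qquad b=x-(1-\gamma)K .$$

Then $h=(1+p_*-p)b$ and $\sum_jb_j=\gamma$. Rule (3.2) selects a company $j$ with the least $(b_j)_+$. For $\gamma_k>0$, rule (3.1) becomes

$$\gamma_{k+1}=\gamma_k\min\{1,\theta_k\},\qquad \theta=\frac1\gamma\left(1-\frac{\min_j(b_j)_+}{\langle b_+,K\rangle}\right). \tag{4.1}$$

A step consists of two operations, whose order depends on the choice of $\tilde p^k$.

- The *raise* subtracts $(\gamma_k-\gamma_{k+1})K$ from $b$.
- The *shift* replaces $b$ by $b'=b+\tau(\mathbf 1_j-x)$, where $\mathbf 1_j$ is the $j$th unit vector.

If $0<\tau<1$, the line search gives

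$$(b'_j)_+=\sum_{i\ne j}\frac{x_i}{1-x_j}(b'_i)_+ . \tag{4.2}$$

We use the gaps $d_i=b_1-b_i$ and the spread $w=\max_ib_i-\min_ib_i$.

**Proof of Proposition 3.2.** All constants in this proof are absolute, and $\gamma\le p_*$ is small.

Let $v$ be the smaller of $d_2,d_3$, and consider the region

$$0\le v<w\le\gamma/8. \tag{4.3}$$

In it $w$ is the larger gap, $b_1=(\gamma+w+v)/3$, $b>0$ and $x=K+O(\gamma)$. By (4.1),

$$\theta=\frac{3(3w-2v)}{\gamma(5\gamma-w-v)}\asymp\frac w{\gamma^2}. \tag{4.4}$$

A raise adds $(\gamma_k-\gamma_{k+1})/5$ to both gaps. A shift goes to the company $j$ with gap $w$. If $i$ is the other of companies 2 and 3, it changes the gaps to

$$d_j'=w-\tau(1-x_j+x_1),\qquad d_i'=v+\tau(x_i-x_1).$$

For $b'>0$, equation (4.2) reads $d_j'=x_id_i'/(1-x_j)$. Its solution is $\tau=\frac{15}{14}(w-\frac23v)+O(\gamma w)$. This value lies in $(0,1)$ and keeps $b'$ positive, so it is the unique minimizer. The two companies exchange roles, and

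$$w'=\frac{3w+12v}{14}\,(1+O(\gamma)),\qquad v'=\Big(\frac23+O(\gamma)\Big)w'. \tag{4.5}$$

In particular, a shift that directly follows another shift multiplies $w$ by $q^{-1}+O(\gamma)$. By (4.4) and $11/14<4/5$, it multiplies $\theta$ by less than $4/5$.

Call a compact segment $J$ of initial distributions *ready at step $n$* if the state at step $n$ is continuous on $J$, satisfies (4.3), and has $\theta_n(J)=[4/5,1]$. A segment ready at step 1 is obtained from (4.4) by taking $v=0$ and varying $w$.

Let $J$ be ready at step $n$, and put

$$R=\frac1{\gamma_{n+1}}-\frac1{\gamma_n}=\frac1{\gamma_n}\Big(\frac1{\theta_n}-1\Big).$$

Perform step $n$, and then continue *with shifts only*. Denote the resulting values of $\theta$ by $\theta^\circ_{n+l}$, $l\ge1$.

We have $w_n\asymp\gamma_n^2$, and the raise adds at most $\gamma_{n+1}/20$ to the gaps. The first shift after the raise multiplies $w$ by at most $15/14+O(\gamma_n)$, and later shifts decrease it. Hence (4.3) persists, and all these states are continuous on $J$. Also $w_{n+1}\asymp\gamma_n^2(1+R)$. Since $\gamma_n\log(1/\gamma_n)$ is bounded, (4.4) and (4.5) give

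$$\theta^\circ_{n+l}\asymp(1+R)q^{-l}\quad(q^l\le1/\gamma_n),\qquad \theta^\circ_{n+l+1}<\tfrac45\theta^\circ_{n+l}\quad(l\ge2). \tag{4.6}$$

Take $\ell\ge\ell_0$ with $q^\ell\le c_1\min_J(1/\gamma_n)$, where $\ell_0$ is large and $c_1$ is small. At a point of $J$ with $\theta_n=1$ we have $R=0$, so $\theta^\circ_{n+\ell}<4/5$. At a point with $\theta_n=4/5$ we have $R=1/(4\gamma_n)$, so $\theta^\circ_{n+\ell}>1$. Hence $\theta^\circ_{n+\ell}$ maps some compact subsegment $J'$ onto $[4/5,1]$.

On $J'$, the first relation in (4.6) gives $R\asymp q^\ell$ and $\theta^\circ_{n+1}>1$, because $\ell_0$ is large. The second gives $\theta^\circ_{n+l}>1$ for $2\le l<\ell$. So on $J'$ the true algorithm increases the premium at step $n$ and leaves it unchanged at steps $n+1,\dots,n+\ell-1$. Thus $J'$ is ready at step $n+\ell$.

Apply this construction successively with $\ell=\ell_1,\ell_2,\dots$. Summing the increments $R$ gives $1/\gamma_{n_i}\asymp S_i$. Therefore (3.5), with a small $c_0$, permits each next application. The nested segments have a common point. For this start, $x^k-K=O(\gamma_k)$ by (4.3), and $S_{i+1}\asymp S_i$ by (3.5). The assertion follows. ∎

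**Proof of Corollary 3.1.** Proposition 3.1 excludes all other exponents.

Fix a sufficiently small $p_*$ in Proposition 3.2, with $q^{\ell_0}\le c_0/p_*$. Then the value $\ell_i=\ell_0$ is always allowed. Any sequence with $\ell_i\ge\ell_0$ and
$$\limsup_i\ q^{\ell_i}\Big/\sum_{t<i}q^{\ell_t}<c_0$$
satisfies (3.5) after enough copies of $\ell_0$ are put in front of it. We use three such sequences.

- For $\ell_i=\ell_0$ we get $n_i\asymp S_i\asymp i$, so $\alpha=1$.
- For $\alpha>1$ take $q^{\ell_i}\asymp i^{\alpha-1}(\log i)^\alpha$ for large $i$. Then $n_i\asymp i\log i$ and $S_i\asymp n_i^\alpha$.
- For $0<s\le1$ take $\ell_i=\ell_0+\lfloor\eta i^s\rfloor$ with a small $\eta>0$. The upper limit above is $O(\eta)$. Here $n_i\asymp i^{1+s}$ and $\log S_i\asymp i^s$, so $\sigma=s/(1+s)$.

For $\alpha=1/2$, take two cells, two companies and the single scenario $\{1,2\}$. Choose the data so that at a small premium $p_*$ the risks are

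$$x_{11}+2x_{21}-2,\qquad 2x_{12}+2x_{22}-1 .$$

At premium $p$ the risks sum to $x_{12}+2(p_*-p)$. Hence $p_*$ is optimal, and the unique optimal matrix has $x_{12}=0$, $x_{21}=1/2$. The second displayed risk is odd at every vertex, so the problem is regular.

At every vertex and every $p\le p_*$, some risk is at least 1. Start near the optimum with $x_{12}>0$ and $|\lambda^1|<1$. Neither a raise nor a shift increases $|h_+|$, so $\tau_k<1$ for all $k$. Therefore $x_{12}^k>0$ for all $k$, and the run is infinite and of type (b). ∎

**Proof of Proposition 3.3.** By Proposition 3.1, $x^k\to K$. We consider only large $k$, for which $\tau_k<1$ and $c\le x_1^k<x_i^k$ for all $i\ne1$.

Since $\langle b_+,K\rangle\ge K_1\gamma$, formula (4.1) gives $\theta\le Cw/\gamma^2$. If $\theta<1$, then $b>0$, $\langle b,K\rangle\le\gamma$ and $\langle b,K\rangle-\min_jb_j\ge K_1w$. Hence

$$w_k\ge c\gamma_{k+1}^2\ \text{ always},\qquad w_k\le C\theta_k\gamma_k^2\ \text{ if }\theta_k<1. \tag{4.7}$$

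Fix a large $B$. If $\gamma_k-\gamma_{k+1}\le B\gamma_k^2$ for all large $k$, then $1/\gamma_k=O(k)$ and we are done. Otherwise take a large $k$ at which this inequality fails.

Just before that raise, $w\le C\gamma_k^2$. This is (4.7) if the raise comes first. It remains true after a preceding shift: while $b>0$, a shift decreases the distance from $b$ to the constant vector with the same sum. Just after the raise,

$$d_i=(\gamma_k-\gamma_{k+1})(K_i-K_1)+O(\gamma_k^2).$$

As $M\ge3$ and $B$ is large, the following property then holds, with a small $\kappa>0$ depending only on $K$:

$$\text{all }d_i\ge0,\quad w>0,\quad\text{and at least two of the }d_i\text{ are at least }\kappa w. \tag{4.8}$$

We show that (4.8) persists. A raise adds $(\gamma_k-\gamma_{k+1})(K_i-K_1)$ to $d_i$, which preserves (4.8) for small $\kappa$. A shift towards company 1 has $\tau=0$, since $b_1>\langle b_+,x\rangle$.

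Consider a shift towards $j\ne1$ with $\tau>0$. For $i\ne j$ we have $d_i'=d_i+\tau(x_i-x_1)\ge d_i$. Therefore $W=\max_{i\ne j}d_i'\ge\kappa w$. From (4.2) and $\sum_ib_i'>0$ we get $b_1'>0$, $b_j'>0$ and

$$c\min\{W,b_1'\}\le d_j'\le W .$$

Also $W\le\sum_id_i'<Mb_1'$. Thus $w'=W\ge\kappa w$ and $d_j'\ge cw'$, which restores (4.8).

From now on, therefore,

$$w_{k+1}\ge c\,(w_k+\gamma_k-\gamma_{k+1}). \tag{4.9}$$

By (4.7) and (4.9), $w_k\ge c\gamma_k^2$, and hence $\gamma_{k+1}\ge c\gamma_k$. Moreover, if the premium increases at step $k+l$, then

$$c^l(\gamma_k-\gamma_{k+1})\le w_{k+l}\le C\gamma_k^2 .$$

Put $L_k=\log(1/\gamma_k)$, and call a raise large if $\gamma_k-\gamma_{k+1}\ge\gamma_k^{3/2}$. By the last inequality, a large raise is followed by at least $cL_k$ steps at a constant premium. So the $\lfloor cL_k\rfloor$ steps starting from any large $k$ contain at most one large raise. It adds at most $C$ to $L$, and the other raises together add $O(L_k\gamma_k^{1/2})=o(1)$. Over these steps $L^2$ grows by $O(L_k)$. Consequently $L_k^2=O(k)$, and the assertion follows from $p_*-p^k\ge\gamma_k$. ∎

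**Remark 4.1** The slowness is caused by the moving premium. If $p^k=p_*$ in (3.4), some company has weight zero. In the notation of section 5, $\psi(\lambda^k)=\langle\lambda^k,K\rangle\ge c\delta_k$, and (5.5) then gives geometric convergence.

## 5 Justification of the gap for bilinear constraints

Consider (2.1) and (3.1)–(3.3) with $\mathcal X$ replaced by any polytope $Z$, and with

$$h(p,x)=H(g,x)=r(x)+g\,y(x),\qquad g=p_*-p .$$

Here $r,y:Z\to R^m$ are affine, $p_*>0$ is the optimal value, and $g$ ranges over $[0,p_*]$. Let $Z_*=\{x\in Z:r(x)\le0\}$, and let $F$ be the smallest face of $Z$ containing $Z_*$. For $\lambda\ge0$ put

$$\psi(\lambda)=-\min_{u\in Z}\langle\lambda,r(u)\rangle\ge0,\qquad \Lambda=\{\lambda\ge0:\psi(\lambda)=0\}.$$

We make three assumptions.

- **(A1)** $y\ge0$ on $Z$, and $y_s(x)>0$ whenever $H_s(g,x)\ge0$.
- **(A2)** For every nonzero $\mu\in\Lambda$ and every vertex $u$, some $s$ has $\mu_sr_s(u)\ne0$.
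- **(A3)** For every $\mu\in\Lambda$, the function $\langle\mu,y(x)\rangle$ is constant on $Z_*$.

**Theorem 5.1** *Under (A1)–(A3), every infinite run satisfies the conclusions of Proposition 3.1, with $Z_*$ in place of $\mathcal X_*$.*

Proposition 3.1 follows from this theorem and the next lemma.

**Lemma 5.1** *A regular insurance problem satisfies (A1)–(A3).*

**Proof.** For $s=(j,I)$ we have $y_s=Y_j(X):=\sum_ix_{ij}$. If this is zero, the risk equals $-K_j$. This gives (A1).

Let $\mu\in\Lambda$ be nonzero, and put $\bar\mu_j=\sum_I\mu_{(j,I)}$. Every $\bar\mu_j$ is positive, since otherwise giving all cells to company $j$ would make the aggregate risk negative. So (R1) implies (A2).

Condition (A3) is trivial if the optimum is unique. Otherwise let $-\pi$ be the gradient of $p_*(K)$. An optimal $X$ stays feasible with premium $p_*+t$ and capitals $K-tY(X)$, for small $t$ of either sign. Hence $\langle\pi,Y(X)\rangle=1$.

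If $\langle\bar\mu,z\rangle<0$, then with capitals $K+tz$ and small $t>0$ the $\mu$-aggregate risk at $p_*$ is positive everywhere. The optimal premium is then at least $p_*$, so $\langle\pi,z\rangle\le0$. Thus $\pi$ is a positive multiple of $\bar\mu$, and (A3) follows. ∎

We use two classical facts about a feasible finite system of affine inequalities.

- Some nonnegative combination of the inequalities vanishes identically and has positive coefficients exactly on those that are tight at every solution (Goldman and Tucker, 1956).
- The distance to the solution set is at most a constant times the largest violation (Hoffman, 1952).

Let $\mathcal A=\{s:r_s=0\text{ on }Z_*\}$. This set is nonempty because $p_*>0$. Apply the first fact, in the affine hull of $Z$, to $r\le0$ and the facet inequalities of $Z$. We obtain a unit vector $\nu\in\Lambda$ with support $\mathcal A$ such that

$$e(x)=\langle\nu,r(x)\rangle$$

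vanishes on $F$ and is positive on $Z\setminus F$.

Every $\mu\in\Lambda$ is orthogonal to $r(F)$, since the zero set of $\langle\mu,r\rangle$ in $Z$ is a face containing $Z_*$. The second fact, applied to each possible support, shows that every $\lambda\ge0$ admits $\mu\in\Lambda$ with

$$\operatorname{supp}\mu\subset\operatorname{supp}\lambda,\qquad|\lambda-\mu|\le C\psi(\lambda). \tag{5.1}$$

Put $\delta(g,x)=|H(g,x)_+|$. Since $\langle\nu,H\rangle\ge e\ge0$,

$$e(x)\le\delta(g,x),\qquad|H_s(g,x)|\le C\delta(g,x)\quad(s\in\mathcal A). \tag{5.2}$$

For step $k$ write $g_k=p_*-p^k$, $\tilde g=p_*-\tilde p^k$, and

$$\delta_k=|\lambda^k|,\qquad\Delta_k=\delta_k-\delta_{k+1},\qquad e_k=e(x^k),$$

$$\tilde\lambda=H(\tilde g,x^k)_+,\qquad\tilde\lambda'=H(\tilde g,x^{k+1})_+,\qquad\beta_k=\big(|\tilde\lambda|^2-|\tilde\lambda'|^2\big)^{1/2}.$$

For $g>0$ we have $\delta>0$, and (A1) with compactness gives $\partial\delta/\partial g=\langle H_+,y\rangle/\delta\ge c$. Therefore $\delta_k\ge|\tilde\lambda|\ge|\tilde\lambda'|\ge\delta_{k+1}$, and

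$$g_k\le C\delta_k,\qquad g_k-g_{k+1}\le C\Delta_k,\qquad\beta_k^2\le\delta_k^2-\delta_{k+1}^2\le2\delta_k\Delta_k. \tag{5.3}$$

Hoffman's bound and the Lipschitz continuity of $H$ now give $\epsilon_k\asymp\delta_k$.

**Lemma 5.2** *For all $k$,*

$$\delta_k^2+\psi(\lambda^k)\le C(\beta_k+\Delta_k),\qquad\beta_k\le C\tau_k, \tag{5.4}$$

$$\delta_k^2+\psi(\lambda^k)\le C\sqrt{\delta_k\Delta_k},\qquad\delta_k\le Ck^{-1/2}. \tag{5.5}$$

*For all large $k$,*

$$\tau_k\le C\delta_k,\qquad\tau_k\le C(\beta_k+\Delta_k). \tag{5.6}$$

**Proof.** The function minimized in (3.3) is convex and has a uniformly Lipschitz derivative. Its derivative at zero is $-2G$, where
$$G=|\tilde\lambda|^2-\langle\tilde\lambda,H(\tilde g,u^k)\rangle$$
is bounded. Hence $cG_+^2\le\beta_k^2\le2\tau_kG_+$, and so $\beta_k\le C\tau_k$.

By (3.1), (3.2) and (5.3), the number $V=\langle\lambda^k,H(g_{k+1},u^k)\rangle$ satisfies

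$$V\le0,\qquad V\le-\psi(\lambda^k)+C\delta_k^2,\qquad G\ge\delta_k^2-V-C\Delta_k .$$

This proves (5.4) and, with (5.3), the first part of (5.5). In particular $\Delta_k\ge c\delta_k^3$. Thus $\delta_{k+1}^{-2}-\delta_k^{-2}\ge c$, which gives the second part.

By (A2) for $\nu$, some $s\in\mathcal A$ has $|r_s(u^k)|\ge c$. By (5.2), $H_s(\tilde g,\cdot)$ is $O(\delta_k)$ at both $x^k$ and $x^{k+1}$. These two values differ by at least $\tau_k(c-C\delta_k)$. So $\tau_k\le C\delta_k$ for large $k$.

It remains to prove the last bound when $\Delta_k\le\eta\delta_k$, for a small fixed $\eta$. Then $\psi(\lambda^k/\delta_k)\le C\sqrt\eta$. By (A2) and compactness, some $s$ has $\lambda_s^k\ge c\delta_k$ and $|r_s(u^k)|\ge c$, with $c$ independent of $\eta$.

Optimality of $\tau_k$ gives
$$\langle\tilde\lambda',\tilde\lambda\rangle\ge\langle\tilde\lambda',H(\tilde g,x^k)\rangle\ge|\tilde\lambda'|^2 .$$
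Hence $|\tilde\lambda-\tilde\lambda'|\le\beta_k\le\sqrt{2\eta}\,\delta_k$. Also $|\tilde\lambda-\lambda^k|\le C\eta\delta_k$. For small $\eta$, both $\tilde\lambda_s$ and $\tilde\lambda_s'$ are therefore positive, and

$$\beta_k\ge|\tilde\lambda_s'-\tilde\lambda_s|=\tau_k|H_s(\tilde g,u^k)-\tilde\lambda_s|\ge c\tau_k .\qquad∎$$

The next lemma is the main estimate. It bounds the total length of the shifts made close to $F$, however the raises are timed.

**Lemma 5.3** *There are $\eta_0>0$ and numbers $\Phi_k$ with $|\Phi_k|\le C\delta_k$ such that, for all large $k$ with $e_k\le\eta_0\delta_k$,*

$$c\tau_k\le\Phi_k-\Phi_{k+1}+C\Delta_k+C\tau_k\,e(u^k)/\delta_k. \tag{5.7}$$

**Proof.** Let $P$ be the projection onto the cone $\Lambda$, and put

$$Q(v)=|Pv|^2=\max_{\mu\in\Lambda}\big(2\langle\mu,v\rangle-|\mu|^2\big),\qquad a(v)=\big(|v_+|^2-Q(v)\big)^{1/2}.$$

We have

$$|v_+-Pv|\le a(v)\le C\psi(v_+). \tag{5.8}$$

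The left inequality follows from $\langle v_+,Pv\rangle\ge\langle v,Pv\rangle=Q(v)$. The right one follows by inserting the vector $\mu$ of (5.1) into the maximum. The gradient of $a^2$ is $2(v_+-Pv)$, so $a$ is 1-Lipschitz.

By (A3), $Q(y(x))$ has a constant value $Q_*$ on $Z_*$. For a large constant $A$, to be chosen below, define

$$\Phi(g,x)=Q(y(x))-Q_*+\min\{a^2/g^2,\ Aa\},\qquad a=a(H(g,x)).$$

At $g=0$ the minimum means $Aa$. Where its first term is the smaller one, $a\le Ag^2$, and the partial derivatives of that term in $a$ and $g$ are bounded. So $\Phi$ is Lipschitz. Put $\Phi_k=\Phi(g_k,x^k)$. Since $\Phi(0,\cdot)$ vanishes on $Z_*$, we get $|\Phi_k|\le C\delta_k$.

If $\Delta_k>\beta_k/2$, then $\tau_k\le C\Delta_k$ by (5.6), and (5.7) follows from the Lipschitz property. So assume $\Delta_k\le\beta_k/2$. Let $a$ and $a'$ be the values of $a(H(\tilde g,\cdot))$ at $x^k$ and $x^{k+1}$. By (5.3), (5.4), (5.6) and (5.8),

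$$\delta_k^2+\tau_k+a\le C\beta_k. \tag{5.9}$$

Let $\rho(x)$ be the component of $r(x)$ orthogonal to the span of $r(F)$. Then $PH=P(\rho+gy)$. Moreover $|\rho|\le Ce$ at the vertices, and hence on $Z$. It follows that
$$\delta_k/2\le|\tilde\lambda|\le C(\tilde g+e_k)+a .$$
For small $\eta_0$ this gives

$$\delta_k\le C(\tilde g+a). \tag{5.10}$$

Along $x^k+t(u^k-x^k)$, $0\le t\le\tau_k$, the derivative of $Q(\rho+\tilde gy)-Q(\tilde gy)$ is

$$2\langle P(\rho+\tilde gy),\rho(u^k)-\rho(x^k)\rangle+2\tilde g\langle P(\rho+\tilde gy)-P(\tilde gy),\,y(u^k)-y(x^k)\rangle .$$

On this segment $|PH|\le|H_+|\le\delta_k$, and $P$ is nonexpansive. So the derivative is $O(\delta_k\bar e)$, where $\bar e=e_k+e(u^k)$. Therefore

$$\beta_k^2=\tilde g^2\big[Q(y(x^k))-Q(y(x^{k+1}))\big]+a^2-a'^2+O(\tau_k\delta_k\bar e). \tag{5.11}$$

Put $\Theta=\Phi(\tilde g,x^k)-\Phi(\tilde g,x^{k+1})$, and take $k$ so large that $A\delta_k\le1$ and $A\tilde g\le1$. The constants in the next two estimates do not depend on $A$.

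If $a\le A\tilde g^2$, then $\tilde g\asymp\delta_k$ by (5.3) and (5.10). Dividing (5.11) by $\tilde g^2$ and using (5.9), we get

$$\Theta\ge c\beta_k-C\tau_k\bar e/\delta_k .$$

If $a>A\tilde g^2$, then (5.10) and $a\le\delta_k$ give $\delta_k^2\le Ca/A$. Using $a-a'\ge(a^2-a'^2)/(2a)$, then (5.11) and (5.9), we get

$$\Theta\ge-C\tau_k+\frac A{2a}\big(\beta_k^2-C\tau_k\tilde g^2-C\tau_k\delta_k\bar e\big)\ge(cA-C)\beta_k-C\tau_k\bar e/\delta_k .$$

Fix $A$ large. In both cases $\Theta\ge c\tau_k-C\tau_k\bar e/\delta_k$. For small $\eta_0$, the contribution of $e_k$ to the last term is absorbed by $c\tau_k$. Finally, $\Theta$ differs from $\Phi_k-\Phi_{k+1}$ by $O(\Delta_k)$. ∎

**Proof of Theorem 5.1.** For large $k$ we have $\tau_k\le1/2$. Since

$$e_{k+1}=(1-\tau_k)e_k+\tau_ke(u^k), \tag{5.12}$$

either $e_k=0$ for all large $k$, or $e_k>0$ for all large $k$.

*Type (a).* Here $\tau_ke(u^k)=0$ for large $k$. Summing (5.7) gives $\sum_{k\ge n}\tau_k\le C\delta_n$ for large $n$, so $x^k$ converges. By (5.4),

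$$T_n:=\sum_{k\ge n}\delta_k^2\le C\delta_n .$$

Thus $T_n-T_{n+1}\ge cT_n^2$, and so $T_n\le C/n$. Monotonicity gives $n\delta_{2n}^2\le T_n$. Hence $\delta_k=O(1/k)$.

*Type (b).* We first show that $e_k\asymp\delta_k$. Fix a small $\eta\le\eta_0$. Consider a block of large indices $n\le k<l$ on which $e_k\le\eta\delta_k$. The numbers $\omega_k=\tau_ke(u^k)/\delta_k$ are bounded by (5.6). By (5.12),
$$e_{k+1}\ge(1-\tau_k)(1+\omega_k/\eta)e_k .$$
Using $\log(1-\tau_k)\ge-2\tau_k$ and summing (5.7), we obtain

$$\log\frac{e_l}{e_n}\ge-C+\sum_{n\le k<l}\big[\log(1+\omega_k/\eta)-C\omega_k\big].$$

The constants do not depend on $\eta$ or on the block. For small $\eta$ every bracket is nonnegative, by concavity and the boundedness of $\omega_k$. So $e_l/\delta_l\ge c\,e_n/\delta_n$.

A maximal block starts either at the first index under consideration, or at an index $n$ with $e_n\ge e_{n-1}/2>\eta\delta_n/2$. Hence $e_k/\delta_k$ is bounded away from zero, as claimed.

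Now (5.12), (5.6) and (5.3) give

$$e_{k+1}^{-2}-e_k^{-2}\le C\tau_k\delta_k^{-2}\le C\big(\delta_{k+1}^{-2}-\delta_k^{-2}\big)^{1/2}.$$

Summation and the Cauchy–Schwarz inequality yield $\delta_n^{-2}\le C+C\sqrt n\,\delta_n^{-1}$. So $\delta_n\ge cn^{-1/2}$. Together with (5.5) and $\operatorname{dist}(x^k,Z_*)\ge ce_k$, this proves the stated order.

*The premium in type (b).* Let $\Lambda$ be the ray through $\nu$. Suppose, contrary to the assertion, that $0<g_k=o(\delta_k)$. Put $z_k=e_k/\delta_k\in(0,1]$. Here $|PH|=\langle\nu,H\rangle$, so (5.8), (5.5) and (5.12) give

$$1-z_k\le C\sqrt{\Delta_k/\delta_k}+o(1),\qquad z_{k+1}\ge(1-\tau_k)z_k\,\delta_k/\delta_{k+1}.$$

Fix $\eta>0$. For large $k$, the value $z_k$ grows by a factor at least $1+c\eta^2$ whenever $z_k\le1-\eta$. At any step it loses at most a fraction $\tau_k\to0$. Hence $z_k\to1$, and the second inequality gives $\Delta_k/\delta_k\to0$.

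By (5.5) and (5.1), $\lambda^k/\delta_k\to\nu$. As $\langle\lambda^k,r(u^k)\rangle\le0$ and there are finitely many vertices, $u^k\in F$ for all large $k$.

Suppose that the premium increases at step $k+1$. Then (3.1) gives $\psi(\lambda^{k+1})\le Cg_{k+1}\delta_{k+1}=o(\delta_k^2)$. Since $u^k\in F$, (5.1) gives $\langle\lambda^{k+1},r(u^k)\rangle=o(\delta_k^2)$. Optimality of $\tau_k<1$ now implies

$$\delta_{k+1}^2\le|\tilde\lambda'|^2\le\langle\tilde\lambda',H(\tilde g,u^k)\rangle\le o(\delta_k^2)+C(g_k-g_{k+1}).$$

So, for large $k$, an increase at step $k+1$ forces an increase of at least $c/k$ at step $k$. Increases occur arbitrarily late, because $0<g_k\to0$. By backward induction, $g_k-g_{k+1}\ge c/k$ for all large $k$. This is impossible, since the increases have a finite sum. ∎
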